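# Sparse Approximation of a Kernel Mean Before the Kernel Is Chosen

Claude

*Autonomous unpublished manuscript*

## Abstract

The support of a sparse kernel mean is often selected once and then reused, with new coefficients, as the bandwidth changes. We ask how large such a support must be to compete, at every bandwidth, with the best $k$-sparse approximation for that bandwidth. The answer is a square root law. In fixed dimension, an $O(n\log n)$ time algorithm that never sees the kernel selects $N$ of the $n$ data points so that the squared error exceeds the optimal $k$-sparse squared error by $O(k/N^2)$. This holds simultaneously for all $k$, all bandwidths, and all scale mixtures of Gaussians. The order $k/N^2$ is optimal, even on the line, for a single kernel shape, and with any constant factor allowed on the optimum. Hence $\Theta(\sqrt{nk})$ points are necessary and sufficient in the worst case to match the optimum up to the sampling error $n^{-1/2}$. For the Laplacian and Student kernels, a version of the law holds up to logarithms with no dependence on the dimension.

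## 1 Introduction

Given data $x_1,\dots,x_n\in\mathbb R^d$ and a kernel $\phi$, consider the approximation

$$
\frac1n\sum_{i=1}^n\phi(\cdot,x_i)\;\approx\;\sum_{i\in\mathcal I}\alpha_i\,\phi(\cdot,x_i).
$$

The left side is a *kernel mean*, and we call the small index set $\mathcal I$ the *support*. The best coefficients for a given support solve a linear system. Finding the best support of size $k$ is a combinatorial problem, and its solution changes with the kernel.

Cruz Cortés and Scott [1] select the support with a $k$-center algorithm. Their support depends only on the data, so it can be computed once and reused throughout a bandwidth search. This raises a question that their error bound does not address. How many points must one support contain to be as good, for every kernel, as the best $k$ points chosen for that kernel?

Our main contribution is to answer this question up to constants in fixed dimension. For additive error $\epsilon$, the worst-case number is $\Theta(\sqrt k/\epsilon)$. This is the geometric mean of $k$, which suffices when the kernel is known, and $1/\epsilon^2$, which suffices for random sampling.

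Section 2 describes the kernels, Section 3 states the problem, and Section 4 discusses earlier work and lists our contributions. Section 5 proves the lower bound. Section 6 develops a rank inequality, which Section 7 uses to analyze our algorithm. Section 8 treats high dimensions.

## 2 Motivating Applications

Kernel mean embeddings are compared in the reproducing kernel Hilbert space (RKHS) of $\phi$, and kernel density estimators are often compared in $L^2(\mathbb R^d)$. In both settings the bandwidth is tuned, so many kernels are applied to one data set.

For a radial kernel, the relevant inner product has the form $\langle\phi(\cdot,x),\phi(\cdot,x')\rangle=g(|x-x'|)$. We normalize $g(0)=1$.

**Definition 1.** A *profile* is a function

$$
g(r)=\int_{(0,\infty)}e^{-r^2/2s^2}\,d\nu(s),
$$

where $\nu$ is a probability measure. At bandwidth $\sigma>0$ it becomes $g_\sigma(r)=g(r/\sigma)$, which is again a profile.

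By Schoenberg's theorem [2], profiles give exactly the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension. They include the Gaussian, the Laplacian $e^{-r}$, and the Student kernel $(1+r^2)^{-a}$. Since a convolution of Gaussians is Gaussian, the $L^2$ inner products of the corresponding density kernels are included too.

## 3 Problem Formulation

Let $\mu=\frac1n\sum_i\delta_{x_i}$ and $\gamma_s(x)=e^{-|x|^2/2s^2}$. For finite signed measures, put

$$
\langle v,v'\rangle_s=\iint\gamma_s(x-x')\,dv(x)\,dv'(x'),\qquad
\langle v,v'\rangle_g=\int\langle v,v'\rangle_s\,d\nu(s).
$$

The sparse kernel mean with coefficient measure $\alpha$ has error $\|\mu-\alpha\|_g$. Define

$$
e_g(\mathcal I)=\min_{(\alpha_i)}\Big\|\mu-\sum_{i\in\mathcal I}\alpha_i\delta_{x_i}\Big\|_g,
\qquad
\mathrm{opt}_g(k)=\min_{|\mathcal I|\le k}e_g(\mathcal I).
$$

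Thus $\mathrm{opt}_g(k)$ is the value of the problem posed in [1]. We seek one support of size $N$ for which $e_g(\mathcal I)$ is never much larger than $\mathrm{opt}_g(k)$.

A signed measure is *$k$-sparse* if it is supported on at most $k$ points of $\mathbb R^d$. These need not be data points, and the coefficients may have any sign and size. We write $|v|$ for the mass of a positive measure $v$.

## 4 Related Work and Contributions

The method of [1] approximately minimizes an incoherence bound by the greedy algorithm of Gonzalez [3]. It does not compare the result with $\mathrm{opt}_g(k)$. Section 5 shows that the two can be far apart.

Much smaller error bounds are now available for a known kernel. Discrepancy methods give coresets for density estimates [4, 5] and for kernel means [6]. Karvonen and Santin [7] obtain entropy-based rates for greedy selection. Hayakawa, Oberhauser and Lyons [8], and then Neumayer, Schäfer and Ullrich [9], construct positive quadrature rules whose errors are controlled by the kernel spectrum. The bound in [9] is optimal among bounds that depend only on that spectrum. These are absolute error bounds, and they can greatly exceed the optimum for the given data. For well separated points, for example, the spectral bound has order $N^{-1/2}$, whereas $\mathrm{opt}_g(k)\le n^{-1/2}$.

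Selection for many kernels at once has also been studied. Phillips [10] treats a range of bandwidths with an absolute error guarantee. Avron et al. [11] give a sampling distribution on an interval that nearly matches the statistical dimension of every shift-invariant kernel. Their result is closest in spirit to our question, and there universality costs only a logarithmic factor. Against the best $k$-sparse kernel mean, we find that the cost is polynomial. We know of no earlier determination of this cost.

Several of our tools are borrowed. Partitioning a measure by dyadic cubes of controlled mass goes back to Birman and Solomyak [12], and Carathéodory reduction is standard in quadrature [8]. Exploiting the fact that a kernel is a square to obtain lower bounds is related to work of Vybíral [13]. Lemma 4 adapts the cone proof of Ugaheri's maximum principle [14]. Section 8 uses a greedy selection of disjoint balls in the manner of Mettu and Plaxton [15].

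### Contributions

- We construct data on the line for which every support of size $N$ has error $\Omega(\sqrt k/N)$ at some bandwidth where $k$ points achieve error $n^{-1/2}$ (Theorem 1).
- We give a deterministic algorithm whose support satisfies $e_g(\mathcal I)^2\le\mathrm{opt}_g(k)^2+C_d\,k/N^2$ for all $g$ and $k$, with no assumption on the data. Nonnegative coefficients suffice (Theorem 2).
- We show that one fixed probability vector competes in the same way with all sparse approximations that are valid densities (Theorem 2).
- For bandwidth search in any dimension, we show that $\tilde O(\sqrt k/\epsilon)$ points give error $(1+\eta)\,\mathrm{opt}+O(\epsilon)$ for the Laplacian and Student profiles and any fixed $\eta>0$. For the Gaussian, $\tilde O(\sqrt{dk}/\epsilon)$ points suffice (Theorem 3).

## 5 Clustered Data and a Lower Bound

We first compute the error for tight, distant clusters. Some care is needed, because nearby points with large coefficients can be used to extrapolate.

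**Lemma 1.** *Let $n$ points on the line depend on a parameter $t\to\infty$. Suppose their indices are partitioned into fixed clusters, with distances tending to $0$ within clusters and to $\infty$ between clusters. For every profile $g$ and fixed support $\mathcal I$,*

$$
e_g(\mathcal I)^2\longrightarrow E:=\sum_{A:\,A\cap\mathcal I=\emptyset}\mu(A)^2,
$$

*where $A$ ranges over the clusters and $\mu(A)$ is the mass of $A$.*

*Proof.* In each cluster that meets $\mathcal I$, place its mass on one selected point. The resulting squared error tends to $E$.

For the reverse inequality, assume $E>0$. The squared error for $g$ is at least the $\nu$-average of the optimal squared errors on $\mathcal I$ for its Gaussian components. By Fatou's lemma, it suffices to treat a single $\gamma_s$. For each missed cluster $A$, choose a point $c_A$ in it and set

$$
f_A(x)=\gamma_s(x-c_A)\prod_{i\in\mathcal I}\Big(1-\frac{x-c_A}{x_i-c_A}\Big).
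$$

The functions $(x-c)^j\gamma_s(x-c)$ belong to the Gaussian RKHS, with norms independent of $c$. Hence $f_A-\gamma_s(\cdot-c_A)\to0$ in norm. For $f=\sum_A\mu(A)f_A$, it follows that $\|f\|^2\to E$ and $\int f\,d\mu\to E$. Since $f$ vanishes at the selected points, any choice of coefficients has error at least $\int f\,d\mu/\|f\|\to\sqrt E$. ∎

In the next construction, a central cluster repeatedly sheds $k-1$ small clusters as the bandwidth decreases. Each batch dissolves into isolated points before the next appears.

**Theorem 1.** *Let $g$ be a profile, $2\le k\le N$, and $n\ge3N$. There are $n$ distinct points on the line such that every support with $|\mathcal I|\le N$ has a bandwidth $\sigma$ at which*

$$
e_{g_\sigma}(\mathcal I)\ge\frac{\sqrt k}{13N}
\qquad\text{and}\qquad
\mathrm{opt}_{g_\sigma}(k)\le\frac1{\sqrt n}.
$$

*Proof.* Let $q=k-1$ and $J=\lceil2N/q\rceil$, so that $2N\le Jq\le3N$. Split the indices as evenly as possible into blocks $(j,a)$, with $1\le j\le J$ and $1\le a\le q$. Each block has mass at least $1/(6N)$. Call $j$ its stage. Place the $b$th member of block $(j,a)$ at

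$$
a\,t^{-4j}+b\,t^{-4j-2},
$$

and let $\sigma_j=t^{-4j-1}$.

In units of $\sigma_j$, Lemma 1 applies. Each point of an earlier stage is a cluster, each block of stage $j$ is a cluster, and the later stages, if any, together form one cluster. Select one point from each of the at most $k$ clusters of the last two types. The limiting squared error is at most $(n-1)/n^2$.

Any $N$ points miss at least half of all blocks, and therefore at least $q/2$ blocks of some stage $j$. At $\sigma_j$, their limiting squared error is at least $q/(72N^2)\ge k/(144N^2)$. There are finitely many supports and stages, so one sufficiently large $t$ works for all of them. ∎

Lemma 1 also shows that the $k$-center support can do much worse. Take two clusters of mass nearly $1/2$, and add $N$ outliers that are much farther from the clusters and from one another. The first $N$ greedy centers include at most one non-outlier. Their error is at least about $1/2$, although two points achieve about $\sqrt N/n$.

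## 6 A Rank-Based Bound

We next limit what a $k$-sparse competitor can do. Fix $s>0$ and define the unit vectors $y_x=(\pi s^2)^{-d/4}\gamma_s(\cdot-x)$ in $L^2(\mathbb R^d)$. They satisfy $\langle y_x,y_{x'}\rangle^2=\gamma_s(x-x')$. The operator

$$
T_sv=\int y_x\otimes y_x\,dv(x)
$$

therefore obeys

$$
\operatorname{tr}(T_sv\,T_sv')=\langle v,v'\rangle_s,\qquad \operatorname{tr}T_sv=v(\mathbb R^d).
$$

It is positive semidefinite if $v\ge0$, and it has rank at most $k$ if $v$ is $k$-sparse. For a finite positive measure $\psi$, the Schur test on $L^2(\psi)$ bounds the operator norm:

$$
\|T_s\psi\|\le\sup_{x\in\operatorname{supp}\psi}\int\gamma_s(x-x')^{1/2}\,d\psi(x').\tag{1}
$$

**Lemma 2.** *Let $\alpha$ be $k$-sparse, and let $0\le\beta'\le\beta$ and $\psi\ge0$ be finite measures. Put $B=\sqrt k\,\|\alpha-\beta\|_s+k\|T_s\beta'\|$. Then*

- *(a) $\|\beta'\|_s^2\le\|\alpha-\beta\|_s^2+k\|T_s\beta'\|^2$;*
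- *(b) $\langle\psi,\alpha-\beta+\beta'\rangle_s\le\|T_s\psi\|\,B$;*
- *(c) $(\alpha-\beta+\beta')(\mathbb R^d)\le B$.*

*Proof.* List eigenvalues in decreasing order. The Eckart–Young theorem and monotonicity of eigenvalues give

$$
\|\alpha-\beta\|_s^2\ge\sum_{i>k}\lambda_i(T_s\beta)^2\ge\sum_{i>k}\lambda_i(T_s\beta')^2\ge\|\beta'\|_s^2-k\|T_s\beta'\|^2,
$$

which is (a). The operator $Z=T_s\alpha-T_s(\beta-\beta')$ has at most $k$ positive eigenvalues. If $P$ projects onto their eigenvectors, then

$$
\operatorname{tr}Z_+=\operatorname{tr}\big(P\,T_s(\alpha-\beta)\big)+\operatorname{tr}(P\,T_s\beta')\le B.
$$

For any bounded $F\succeq0$ we have $\operatorname{tr}(FZ)\le\|F\|\operatorname{tr}Z_+$. Take $F=T_s\psi$ for (b) and the identity for (c). ∎

## 7 Subset Selection Via Dyadic Grouping

In this section, $C$ denotes constants that depend only on $d$. Translate the data into a half-open dyadic cube $Q_0$. The algorithm in Fig. 1 takes a mass threshold $m\in(0,1]$. It also uses an integer $L=L(d)$, which is fixed in Lemma 3.

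> 1. Make each location of mass at least $m$ a group $G$ by itself, with $\ell_G=0$.
> 2. Visit the dyadic subcubes of $Q_0$ from small to large. Whenever the unassigned data in a cube have mass at least $m$, make them a group $G$. At $Q_0$, group whatever remains. Record the cube $Q_G$ and its side $\ell_G$.
> 3. Let $\mu_G$ be the restriction of $\mu$ to $G$. If $\ell_G=0$, set $\beta_G=\mu_G$. Otherwise, divide $Q_G$ into $L^d$ equal cubes. In each, use Carathéodory's theorem to replace $\mu_G$ by a positive measure on at most $\binom{2d}{d}$ of its points, preserving all moments of degree at most $d$. Let $\beta_G$ be the sum of these measures.
> 4. Output the support $\mathcal I$ of $\beta^\circ=\sum_G\beta_G$.
>
> **Figure 1.** Selecting a support without a kernel.

Apart from $Q_0$, only cubes with at least two nonempty children can create a group in step 2. A compressed quadtree [16] therefore implements the grouping in $O_d(n\log n)$ time, in the usual real RAM model for quadtrees. Incremental elimination implements step 3 in $O_d(n)$ time.

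All groups but one have mass at least $m$, so

$$
|\mathcal I|\le 2L^d\binom{2d}{d}\Big/m.\tag{2}
$$

Each cube creates at most one group. That group has mass at most $2^dm$, because each child passes up mass less than $m$.

Call the dyadic cubes with side in $(s/2,s]$ the *$s$-cells*, and let $[\psi]_s$ be the largest $\psi$-mass of an $s$-cell. Summing Gaussian tails over cells and using (1) gives, for $\psi\ge0$,

$$
\|T_s\psi\|\le C[\psi]_s,\qquad
\|\psi\|_s^2\le C[\psi]_s|\psi|,\qquad
[\psi]_s\le e^{d/2}\sup(\gamma_s*\psi).\tag{3}
$$

An $s$-cell contains points from at most one group with $\ell_G>s$. Indeed, the first such group to take a point from the cell takes all its unassigned points. Consequently,

$$
\Big[\sum_{\ell_G>s}\mu_G\Big]_s\le2^dm,\qquad
\Big[\sum_{\ell_G>s}\beta_G\Big]_s\le2^dm.\tag{4}
$$

### 7.1 The Discretization Error

At small bandwidths, omitting a scattered group can be better than concentrating its mass on a few points. We therefore retain a fraction $h_G\in[0,1]$ of each group. Write $\mu=\beta+U+\xi$, where

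$$
\beta=\sum_Gh_G\beta_G,\qquad U=\sum_G(1-h_G)\mu_G,\qquad \xi=\sum_Gh_G(\mu_G-\beta_G).
$$

Here $\beta$ is our approximation, $U$ is the omitted mass, and $\xi$ is the discretization error. A superscript $>s$ or $\le s$ restricts a sum to groups with $\ell_G>s$ or $\ell_G\le s$. Put

$$
w_G=\nu\big((0,\ell_G)\big),\qquad S=\sum_Gh_G|\mu_G|w_G=\int|\beta^{>s}|\,d\nu(s).
$$

**Lemma 3.** *There are $L$ and $C_1$, depending only on $d$, such that for all $g$, all fractions $h_G$, and all $k$-sparse $\alpha$,*

$$
\|\xi\|_g^2\le C_1mS+\tfrac18\|\alpha-\beta\|_g^2+Ckm^2.
$$

*Proof.* Fix $s$. The constants in this proof do not depend on $L$. The measure $\xi^{>s}$ is a difference of two positive measures of mass $|\beta^{>s}|$. By (3) and (4),

$$
\|\xi^{>s}\|_s^2\le Cm|\beta^{>s}|.
$$

For the other groups, use the identity

$$
\|v\|_s^2=(\pi s^2/2)^{-d/2}\int|\gamma_{s/\sqrt2}*v|^2.\tag{5}
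$$

Groups with $\ell_G=0$ contribute nothing to $\xi$. If $0<\ell_G\le s$, then $Q_G$ lies in an $s$-cell $Q$, with center $c_Q$. On $Q$, the derivatives of order $d+1$ of $x\mapsto\gamma_{s/\sqrt2}(z-x)$ are bounded by $Cs^{-d-1}\gamma_s(z-c_Q)$. Taylor's theorem on each of the $L^d$ subcubes gives

$$
|\gamma_{s/\sqrt2}*(\mu_G-\beta_G)(z)|\le CL^{-1}|\mu_G|(\ell_G/s)^{d+1}\gamma_s(z-c_Q).
$$

At most $2^{dj}$ groups are created $j$ generations below $Q$. With $b_Q=\min\{\beta(Q),m\}$, this yields

$$
\sum_{Q_G\subseteq Q}h_G|\mu_G|(\ell_G/s)^{d+1}
\le\min\Big\{\beta(Q),\ 2^dm\sum_{j\ge0}2^{-j}\Big\}\le2^{d+1}b_Q.
$$

Substituting in (5),

$$
\|\xi^{\le s}\|_s^2\le CL^{-2}\sum_{Q,Q'}b_Qb_{Q'}\,e^{-|c_Q-c_{Q'}|^2/4s^2}\le CL^{-2}\sum_Qb_Q^2.
$$

Choose $0\le\beta'\le\beta$ with $\beta'(Q)=b_Q$ for each cell. By Lemma 2(a) and (3),

$$
\sum_Qb_Q^2\le e^{d/2}\|\beta'\|_s^2\le e^{d/2}\|\alpha-\beta\|_s^2+Ckm^2.
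$$

Now use $\|\xi\|_s^2\le2\|\xi^{>s}\|_s^2+2\|\xi^{\le s}\|_s^2$, take $L$ sufficiently large, and integrate against $\nu$. ∎

### 7.2 Choice of the Coefficients

The term $C_1mS$ can have order $m$, whereas our target is $km^2$. We choose the fractions so that a cross term cancels it.

Set $h_G=1$ when $w_G=0$. Sort the other groups into classes

$$
\mathcal G_j=\{G:2^{-j-1}<w_G\le2^{-j}\},\qquad j\ge0.
$$

For each nonempty class, define a threshold and a potential:

$$
\theta_j=C_1m\,2^{-j},\qquad
u_j=\sum_{H\in\mathcal G_j}(1-h_H)\int_{[\ell_H,\infty)}\gamma_s*\mu_H\,d\nu(s).
$$

For $G\in\mathcal G_j$, let $\bar u_G=|\beta_G|^{-1}\int u_j\,d\beta_G$. Consider the map that sends each $h_G$ to the point of $[0,1]$ nearest to $h_G+\bar u_G-\theta_j$. It is continuous, so Brouwer's theorem provides a fixed point. We use these fractions from now on. They satisfy

$$
h_G>0\ \Rightarrow\ \bar u_G\ge\theta_j,\qquad
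h_G<1\ \Rightarrow\ \bar u_G\le\theta_j.\tag{6}
$$

The second implication controls the potential everywhere.

**Lemma 4.** *For each class, $\sup u_j\le C\theta_j$.*

*Proof.* For each $H\in\mathcal G_j$ with $h_H<1$, use (6) to choose $p_H\in Q_H$ with $u_j(p_H)\le\theta_j$. Fix $x$. Partition $\mathbb R^d$ into $C$ cones with apex $x$, such that any two directions in a cone have cosine at least $3/4$.

In one cone, let $p$ be the point $p_H$ nearest to $x$, and put $\rho=|p-x|$. Suppose $p_H$ lies in this cone, $y\in Q_H$, and $s\ge\ell_H$. Then $|y-p_H|\le\sqrt d\,s$, so

$$
|p-y|^2-|x-y|^2=\rho^2-2(p-x)\cdot(y-x)\le-\tfrac12\rho^2+2\rho\sqrt d\,s\le2ds^2.
$$

Thus $\gamma_s(x-y)\le e^d\gamma_s(p-y)$. The groups of this cone contribute at most $e^du_j(p)\le e^d\theta_j$ to $u_j(x)$. Sum over the cones. ∎

**Lemma 5.** *For every $k$-sparse $\alpha$,*

$$
\langle U,\alpha-\beta\rangle_g\le-C_1mS+Cm\sqrt k\,\|\alpha-\beta\|_g+Ckm^2.
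$$

*Proof.* Write $v=\alpha-\beta$. Splitting the integral over $s$ at $\ell_H$ for each group $H$ gives

$$
\langle U,v\rangle_g=\int\langle U^{>s},v\rangle_s\,d\nu(s)+\sum_j\int u_j\,dv.
$$

By (3), (4), and Lemma 2(b) with $\beta'=0$, the first term is at most

$$
Cm\sqrt k\int\|v\|_s\,d\nu(s)\le Cm\sqrt k\,\|v\|_g.
$$

For the second term, let $\tau(p)=\inf\{s:\nu((0,s])\ge p\}$ be the quantile function of $\nu$. Fix a class $j$, take $p\in P_j=(2^{-j-2},2^{-j-1}]$, and write $\tau=\tau(p)$. Every $H\in\mathcal G_j$ has $w_H>p$, and hence $\ell_H>\tau$. This has two consequences.

First, $\beta_j=\sum_{G\in\mathcal G_j}h_G\beta_G$ satisfies $\|T_\tau\beta_j\|\le Cm$, by (3) and (4).

Second, every Gaussian appearing in $u_j$ is wider than $\gamma_\tau$, and so is the convolution of $\gamma_\tau$ with a positive measure. Hence $u_j=\gamma_\tau*\psi$ for some $\psi\ge0$. By Lemma 4 and (3), $[\psi]_\tau\le C\theta_j$.

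Apply Lemma 2(b) at width $\tau$ with $\beta'=\beta_j$. If $\psi$ has infinite mass, apply it to the restrictions of $\psi$ to growing balls and pass to the limit at each atom of $v+\beta_j$. We obtain

$$
\int u_j\,dv\le C\theta_j\big(\sqrt k\,\|v\|_{\tau(p)}+km\big)-\int u_j\,d\beta_j.\tag{7}
$$

The first implication in (6) gives

$$
\sum_j\int u_j\,d\beta_j\ge\sum_j\theta_j\sum_{G\in\mathcal G_j}h_G|\mu_G|\ge C_1mS.
$$

The intervals $P_j$ are disjoint, and $\theta_j$ is $4C_1m$ times the length of $P_j$. Averaging (7) over $P_j$ and summing over $j$ therefore gives

$$
\sum_j\int u_j\,dv\le Cm\int_0^1\big(\sqrt k\,\|v\|_{\tau(p)}+km\big)\,dp-C_1mS.
$$

Finally, $\int_0^1\|v\|_{\tau(p)}\,dp=\int\|v\|_s\,d\nu(s)\le\|v\|_g$. ∎

We can now prove the main result.

**Theorem 2.** *For any data in $\mathbb R^d$ and any $N\ge1$, one can compute in $O_d(n\log n)$ time a support $\mathcal I$ with $|\mathcal I|\le N$, and a probability measure $\beta^\circ$ on it, with the following properties.*

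*(i) For every profile $g$, there is a measure $0\le\beta\le\beta^\circ$ such that, for every $k\ge1$ and every $k$-sparse $\alpha$,*

$$
\|\mu-\beta\|_g^2\le\|\mu-\alpha\|_g^2+C_d\frac{k}{N^2}.\tag{8}
$$

*In particular, $e_g(\mathcal I)^2\le\mathrm{opt}_g(k)^2+C_d\,k/N^2$.*

*(ii) If $\alpha(\mathbb R^d)=1$, then (8) holds with $\beta=\beta^\circ$ for every profile.*

*Proof.* Put $m=2L^d\binom{2d}{d}/N$. If $m>1$, then $N$ is bounded in terms of $d$, and a unit mass at any data point works for sufficiently large $C_d$. Otherwise run the algorithm. By (2), $|\mathcal I|\le N$.

Let $v=\alpha-\beta$ and $D=\|v\|_g$. Since $\mu-\beta=U+\xi$, Lemma 3 gives, for any fractions,

$$
\begin{aligned}
\|\mu-\beta\|_g^2-\|\mu-\alpha\|_g^2
&=2\langle U+\xi,v\rangle_g-D^2\\
&\le2\langle U,v\rangle_g+2\|\xi\|_g^2-\tfrac12D^2\\
&\le2\big(\langle U,v\rangle_g+C_1mS\big)-\tfrac14D^2+Ckm^2.
\end{aligned}
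$$

For (i), use the fractions in (6), which do not depend on $k$ or $\alpha$. Lemma 5 bounds the last line by

$$
Cm\sqrt k\,D-\tfrac14D^2+Ckm^2.
$$

Its maximum over $D$ is $O_d(km^2)=O_d(k/N^2)$.

For (ii), take every $h_G=1$. Then $U=0$ and $v(\mathbb R^d)=0$. Lemma 2(c) with $\beta'=\beta^{>s}$, together with (3) and (4), gives $|\beta^{>s}|\le\sqrt k\,\|v\|_s+Ckm$. Thus $S\le\sqrt k\,D+Ckm$, and the same bound follows. ∎

The fixed point is needed only for the proof. Once a kernel is supplied, least squares or nonnegative least squares on $\mathcal I$ does at least as well.

**Corollary.** *Fix $d$ and $A\ge1$. There is $c_A>0$ such that the following holds whenever $\epsilon\ge n^{-1/2}$ and $2\le k\le c_A/\epsilon^2$. In the worst case over $n$ points in $\mathbb R^d$, the smallest support satisfying*

$$
e_g(\mathcal I)\le A\,\mathrm{opt}_g(k)+\epsilon
$$

*for all profiles has size $\Theta(\sqrt k/\epsilon)$. The same is true if $g$ ranges only over the bandwidths of any one profile. For $\epsilon=n^{-1/2}$, the size is $\Theta(\sqrt{nk})$.*

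*Proof.* Theorem 2 gives the upper bound. For the lower bound, take $N=\lfloor\sqrt k/(14(A+1)\epsilon)\rfloor$. If $c_A$ is small enough, then $k\le N\le n/3$. On the data of Theorem 1, every support of size at most $N$ has error greater than $(A+1)\epsilon$ at a bandwidth where the optimum is at most $\epsilon$. ∎

## 8 Bandwidth Search in High Dimension

Our constant $C_d$ grows at least exponentially with $d$. When only the bandwidth varies, a different argument avoids this growth.

**Definition 2.** A profile has *exponent* $\kappa\ge1$ in $\mathbb R^d$ if either $\sigma^{-\kappa}\|v\|_{g_\sigma}$ is nonincreasing in $\sigma$ for every $v$, or $\sigma^{\kappa}\|v\|_{g_\sigma}$ is nondecreasing in $\sigma$ for every $v$.

Every profile has exponent $\max\{1,d/2\}$, because

$$
\|v\|_s^2=(s^2/2\pi)^{d/2}\int|\hat v(\omega)|^2e^{-s^2|\omega|^2/2}\,d\omega.
$$

In every dimension, the Laplacian profile has exponent $1$ and the Student profile has exponent $\max\{1,a\}$. This follows from the monotonicity in $\sigma$ of the weights in

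$$
\sigma e^{-r/\sigma}=\int_0^\infty\frac{e^{-1/(4\sigma^2t)}}{2\sqrt\pi\,t^{3/2}}\,e^{-tr^2}dt,
\qquad
\sigma^{-2a}\Big(1+\frac{r^2}{\sigma^2}\Big)^{-a}=\int_0^\infty\frac{t^{a-1}e^{-\sigma^2t}}{\Gamma(a)}\,e^{-tr^2}dt.
$$

**Theorem 3.** *Let $g$ have exponent $\kappa$, and let $k\ge1$, $0<\epsilon\le1/2$, and $0<\eta\le1$. Choose $R\ge\sqrt k/\epsilon$ with $\nu([1/R,R])\ge1-\epsilon^2$, and put $M=\kappa\eta^{-1}\log R$. Every data set has a support with*

$$
|\mathcal I|\le\frac{C\sqrt{kM\log(2+M)}}{\epsilon},
\qquad
e_{g_\sigma}(\mathcal I)\le(1+\eta)\,\mathrm{opt}_{g_\sigma}(k)+C\epsilon\quad\text{for all }\sigma>0.
$$

*Here $C$ is an absolute constant.*

For the Gaussian, Laplacian and Student profiles, $\nu$ has tails that decay at least polynomially at both ends. We may therefore take $\log R=O(\log(k/\epsilon))$.

*Proof.* Put $m=\epsilon/\sqrt k$. For each data point $x$, let $r(x)$ be the least radius of a closed ball about $x$ with mass at least $m$. Scan the points by increasing $r(x)$, keeping a point if its ball is disjoint from the balls already kept. This gives a support $\mathcal I_0$ of size at most $1/m$, with a point within $2r(x)$ of each $x$.

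Divide the bandwidths into windows $W_j=[R^j,R^{j+1}]$, $j\in\mathbb Z$. Split $\mu=\mu_j^-+\mu_j+\mu_j^+$ according to whether

$$
r(x)<R^{j-2},\qquad R^{j-2}\le r(x)<R^{j+4},\qquad\text{or}\qquad r(x)\ge R^{j+4}.
$$

The masses $a_j=|\mu_j|$ satisfy $\sum_ja_j\le6$. Fix $\sigma\in W_j$.

Each point $x$ of $\mu_j^-$ is within $2\sigma/R^2$ of a point $y$ of $\mathcal I_0$, so

$$
\|\delta_x-\delta_y\|_{g_\sigma}^2\le2(\epsilon^2+2R^{-2})\le6\epsilon^2.
$$

Thus $\mu_j^-$ can be approximated on $\mathcal I_0$ with error at most $3\epsilon$.

About each point of $\mu_j^+$, the open ball of radius $R^{j+4}$ has mass at most $m$. For $s\le R$, inequality (1) gives $\|T_{\sigma s}\mu_j^+\|\le m+e^{-R^4/4}\le2m$. Apply Lemma 2(a) with $\beta=\mu$, $\beta'=\mu_j^+$, and $\alpha$ optimal for $g_\sigma$. Integrating over $s\le R$, and bounding the remaining contribution by $\epsilon^2$, gives

$$
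\|\mu_j^+\|_{g_\sigma}^2\le\mathrm{opt}_{g_\sigma}(k)^2+5\epsilon^2.
$$

We may therefore omit $\mu_j^+$. If $a_j\le\epsilon$, we omit $\mu_j$ too, and $\mathcal I_0$ serves the whole window. Otherwise, we add points by the cheaper of two methods.

*Sampling.* Choose a grid of $K\le CM$ bandwidths in $W_j$, including the endpoints, with consecutive ratios at most $e^{1/\kappa}$. Draw $t$ independent points from $\mu_j/a_j$, and give each the coefficient $a_j/t$. At a fixed bandwidth, the expected error in approximating $\mu_j$ is at most $a_j/\sqrt t$. Changing one draw changes this error by at most $2a_j/t$. By the bounded differences inequality and a union bound, some sample has error at most

$$
a_j\big(1+\sqrt{2\log(2K)}\big)/\sqrt t
$$

on the entire grid. Definition 2 extends the bound to $W_j$ at the cost of a factor $e$. Hence $Ca_j^2\epsilon^{-2}\log(2+M)$ additional points suffice.

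*Collecting optimal supports.* Suppose the first alternative of Definition 2 holds. The function

$$
F(\sigma)=\sigma^{-\kappa}\big(\mathrm{opt}_{g_\sigma}(k)+\epsilon\big)
$$

is nonincreasing. It is continuous because there are finitely many supports and kernel matrices on distinct points are invertible. On $W_j$ it varies by a factor at most $R^\kappa(1+\epsilon)/\epsilon\le R^{\kappa+2}$. Divide $W_j$ into at most $CM$ closed intervals on which $F$ varies by a factor at most $1+\eta$. If $\alpha$ is optimal at the left endpoint $\sigma'$ of such an interval, then throughout the interval

$$
\|\mu-\alpha\|_{g_\sigma}\le\sigma^\kappa F(\sigma')\le(1+\eta)\big(\mathrm{opt}_{g_\sigma}(k)+\epsilon\big).
$$

For the second alternative, replace $\kappa$ by $-\kappa$ in $F$ and use right endpoints. In either case, $CkM$ additional points suffice.

The cheaper method costs at most the geometric mean of the two bounds, namely $Ca_j\epsilon^{-1}\sqrt{kM\log(2+M)}$. Sum over $j$ and add $|\mathcal I_0|\le\sqrt k/\epsilon$. ∎

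The second method alone handles any bandwidth range of ratio $\Delta$ with $O\big(k\eta^{-1}(\kappa\log\Delta+\log(1/\epsilon))\big)$ points. The widely separated scales in Theorem 1 are therefore essential to its polynomial cost.

## 9 Conclusion

We have determined the cost of choosing the support of a sparse kernel mean before choosing the kernel. In fixed dimension and for $2\le k\le N$, the optimal worst-case excess squared error of $N$ points over the best $k$ points has order $k/N^2$. One support, computed in nearly linear time, attains this order for all profiles and all sparsity levels.

Our results in high dimension are less complete. Theorem 3 is an existence statement, since it uses optimal supports, and we do not know whether its factor $\sqrt d$ is needed for the Gaussian. Also, the competitors in Theorem 1 do not have total mass one, so we do not claim that Theorem 2(ii) is sharp.

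## References

[1] E. Cruz Cortés and C. Scott, "Sparse approximation of a kernel mean," arXiv:1503.00323, 2015.

[2] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Annals of Mathematics*, 1938.

[3] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, 1985.

[4] J. M. Phillips and W. M. Tai, "Near-optimal coresets of kernel density estimates," arXiv:1802.01751, 2018.

[5] R. Bozzai and T. Rothvoss, "Stronger coreset bounds for kernel density estimators via chaining," arXiv:2310.08548, 2023.

[6] R. Dwivedi and L. Mackey, "Kernel thinning," arXiv:2105.05842, 2021.

[7] T. Karvonen and G. Santin, "Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature," arXiv:2612.30488, 2026.

[8] S. Hayakawa, H. Oberhauser, and T. Lyons, "Positively weighted kernel quadrature via subsampling," *NeurIPS*, 2022.

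[9] S. Neumayer, M. Schäfer, and T. Ullrich, "Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699, 2026.

[10] J. M. Phillips, "ε-samples of kernels," arXiv:1112.4105, 2011.

[11] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "A universal sampling method for reconstructing signals with simple Fourier transforms," *STOC*, 2019.

[12] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Matematicheskii Sbornik*, 1967.

[13] J. Vybíral, "A variant of Schur's product theorem and its applications," *Advances in Mathematics*, 2020.

[14] T. Ugaheri, "On the general potential and capacity," *Japanese Journal of Mathematics*, 1950.

[15] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM Journal on Computing*, 2003.

[16] S. Har-Peled, *Geometric Approximation Algorithms*, American Mathematical Society, 2011, Chapter 2.
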